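# Exact Expressivity of Diffusion Policies: Deterministic and Gaussian Targets Are the Hardest

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion policies are used in reinforcement learning because they can represent multimodal action distributions. Vu, Xu, Zhang and Zhang proposed measuring their complexity by the Lipschitz constant $K$ of the drift, and showed that deterministic policies are approximated at rate $1/K$. In this paper, we determine what the same budget achieves for multimodal targets. Let $\Lambda$ be the noise variance, $d$ the action dimension and $T$ the horizon, and suppose that $KT$ exceeds a constant times a logarithm of the problem parameters. For targets with bounded fourth moments, the following hold up to errors exponentially small in $KT$.

1. The worst-case squared Wasserstein error over all policies is $d\Lambda/(2K)$, and deterministic policies attain it.
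2. Whatever a $K$-Lipschitz drift generates over a longer horizon from any initial law, including any stationary law, can be generated in time $T$ from the given initial law with the same budget.
3. The worst-case relative entropy over all $L$-log-smooth targets is $\frac d2(\chi-1-\log\chi)$ if $\chi=\Lambda L/(2K)>1$, and zero otherwise. A Gaussian attains it.

No log-concavity or isoperimetric assumption is made. For a fixed rectifiable target, we also show that the error is asymptotically $\Lambda/(2K)$ times its mean codimension.

## 1 Introduction

A diffusion policy draws an action by running a state-conditioned stochastic differential equation and returning its endpoint. Its appeal is that the endpoint can have several modes, or lie near a curved low-dimensional set [4, 14]. Such laws occur in imitation learning and constrained control. They also occur in entropy-regularized reinforcement learning (RL), where the optimal policy is a Gibbs law with a nonconvex potential [7].

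Vu, Xu, Zhang and Zhang [21] asked which quantity governs this expressivity, and proposed the Lipschitz budget $K$ of the drift. They proved that the squared distance to a deterministic policy can be made of order $1/K$, and no smaller. Their upper bound uses a linear mean-reverting drift. With constant noise and Gaussian initialization, that drift produces a Gaussian policy, so the result does not reach the targets for which diffusion policies were introduced.

There are good reasons to expect those targets to be harder. A drift must pull trajectories apart to create modes and push them together to sharpen each mode. The usual score-based drift, stopped when its Lipschitz constant reaches $K$, has squared error of order $K^{-1/2}$ even for two atoms. A Langevin drift has a small Lipschitz constant, but may need exponential time to equilibrate. This raises two questions:

1. **The price of multimodality.** How well can a $K$-Lipschitz drift approximate an arbitrary stochastic policy, and which targets are hardest?
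2. **The other resources.** What is gained from a longer horizon or a better initial law?

### 1.1 Our contributions

We answer both questions with sharp leading constants in every dimension.

First, every policy with bounded fourth moments can be approximated as well as a deterministic one (Theorem 3.1 and Proposition 3.3). The upper bound allows state-dependent volatility, and no modulus of continuity of the volatility enters it. It gives value approximation for all smooth objectives at once (Corollary 3.2).

Second, we find the exact first-order error for each rectifiable target. It is $\Lambda/(2K)$ times the mean codimension, whatever the number and arrangement of the modes (Theorem 3.4).

Third, after a logarithmic burn-in, neither additional time nor a different initialization enlarges the policy class, up to exponentially small total variation (Theorem 4.1).

Fourth, we compute the minimax relative entropy over log-smooth targets at every budget (Theorem 5.1). It equals the error for a single Gaussian. For entropy-regularized RL, this gives a sharp critical budget above which the value gap is exponentially small (Corollary 5.2).

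The common mechanism is a change of scale. A Lipschitz bound is invariant under dilations, whereas the noise is not. The drift can therefore enlarge the action space, arrange the probability mass while the noise is negligible, and then return to the original scale. These are representation theorems, and we make no claim about training.

### 1.2 Related literature

**Expressivity of diffusion models.** The closest work is [21], whose model we adopt. Tzen and Raginsky [18] approximate the Föllmer drift for targets whose density ratio with respect to a Gaussian is regular and bounded below. Guarantees for general bounded targets use early stopping [3]. Stéphanovitch [16] proves dimension-free Lipschitz estimates for the canonical drifts of weakly log-concave targets, which have convex support. We optimize over all drifts, which permits arbitrary supports and exact constants.

**Deterministic flows.** Salmona et al. [15] show that multimodality forces a generator to have a large Lipschitz constant. Iske and Schönlieb [8] study approximation by bi-Lipschitz flows. Tsimpos et al. [17] show that exponential scheduling realizes a regular monotone map at a cost logarithmic in its distortion. Our Lemma A.1 applies that idea to Minty's parametrization [13]. Rounding to a lattice inside a flow appears in Koehler, Mehta and Risteski [11]. These models have no diffusion noise, which is what determines all our constants.

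**Gibbs targets.** Analyses of Langevin-type policies typically use a log-Sobolev inequality [23]. Annealing gives bounds in terms of the action of an interpolating curve [6]. We use neither, since our drift may encode global knowledge of the target.

**Tools.** Changes of scale and time are standard in diffusion modeling [10]. Lemma A.5 is known, and comes from coupling by change of measure [1, 2, 22]. Lemma C.1 uses the comparison of forward and backward path measures, as in [5, 19]. The normal contribution to Gaussian smoothing on a smooth manifold is studied in [12]. Our lower bound in Theorem 3.4 holds for every Lipschitz drift.

### 1.3 Roadmap

Section 2 fixes the model. Section 3 treats general policies, Section 4 the horizon and initialization, and Section 5 entropy-regularized policies. The appendices contain all proofs.

We write $\|\cdot\|$ for the Euclidean norm, $W_2$ for the quadratic Wasserstein distance, and $\mathcal N_s=N(0,sI_d)$. The second moment of a law $\mu$ is $m_2(\mu)$, and $\operatorname{Var}(\mu)$ is the trace of its covariance. Total variation takes values in $[0,1]$.

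## 2 Preliminaries on MDP and diffusion policy

**Markov decision process.** Consider an MDP with measurable state space $\mathcal X$, action space $\mathbb R^d$, discount $\gamma\in[0,1)$, initial state law $\rho$, and reward $|r|\le r_{\max}$. Let $V^\pi$ and $Q^\pi$ be the value functions of a Markov policy $\pi$. We use the performance-difference identity
$$V^{\pi'}(\rho)-V^\pi(\rho)=\mathbb E^{\pi'}_\rho\sum_{h\ge0}\gamma^h\int Q^\pi(x_h,a)\,(\pi'-\pi)(da|x_h).\tag{2.1}$$
Let $\Pi_R$ be the set of Markov policies with $\int\|a\|^4\pi(da|x)\le R^4$ for every $x$.

**Diffusion policy parametrization.** Fix $T>0$ and a law $\mu_0$ with finite second moment, possibly a point mass. The policy $\pi_f(\cdot|x)$ is the law of $\bar a^x_T$, where
$$d\bar a_t^x=f(t,\bar a_t^x,x)\,dt+\sigma(t,\bar a_t^x,x)\,dB_t,\qquad \bar a_0^x\sim\mu_0.\tag{2.2}$$
The class $\mathcal F_K$ consists of the measurable drifts that are $K$-Lipschitz in $a$, with $f(\cdot,0,x)$ integrable for each $x$.

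**Assumption 2.1 (Volatility).** We have $\kappa I_d\preceq\sigma\sigma^\top\preceq\Lambda I_d$ with $0<\kappa\le\Lambda$. For each $f\in\mathcal F_K$, equation (2.2) has a weak solution, unique in law on each $[0,t]$, whose law is measurable in $x$.

This is assumed throughout. Its second part holds, for instance, if $\sigma$ is uniformly Lipschitz in $a$. We call the volatility *isotropic* if $\sigma=\sqrt\Lambda I_d$, and then take $\kappa=\Lambda$.

**Burn-in.** Our nonasymptotic upper bounds assume
$$KT\ge C_0\frac\Lambda\kappa\log D,\qquad D:=2+d+\frac K\Lambda\big(m_2(\mu_0)+R^2\big),\tag{2.3}$$
and their remainder is
$$\varepsilon:=\exp(-c_0\kappa KT/\Lambda).$$
The constants are universal. The proofs give $C_0=180000$ and $c_0=1/7200$, with no attempt at optimization. For fixed $T$, condition (2.3) holds for all large $K$.

## 3 Expressivity for general stochastic policies

### 3.1 Upper bound for arbitrary targets

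**Theorem 3.1 (Universal approximation at the noise floor).** *Assume (2.3). For every $\pi\in\Pi_R$ there is $f\in\mathcal F_K$ such that, for every $x$, we can write $\bar a^x_T=A+M$ with*
$$W_2^2\big(\operatorname{Law}(A),\pi(\cdot|x)\big)\le\frac{\varepsilon\Lambda}K,\qquad \mathbb E[M\mid A]=0,\qquad \mathbb E\|M\|^2\le\frac{d\Lambda}{2K}.$$
*Consequently,*
$$\sup_x W_2^2\big(\pi_f(\cdot|x),\pi(\cdot|x)\big)\le\Big(\frac d2+\varepsilon\Big)\frac\Lambda K.$$
*In the isotropic case, $M\sim\mathcal N_s$ is independent of $A$, with $0<s\le\Lambda/(2K)$.*

The proof is in Appendices A.1–A.3. The drift first expands space at rate $K$. It then rounds the action to a fine grid and routes the grid points to the target by a monotone map. Finally it contracts at rate $K$. Only the noise of the last stage survives.

**Corollary 3.2 (Value approximation).** *Let $f$ be as in Theorem 3.1. For every reward and transition kernel such that $\nabla_aQ^\pi(x,\cdot)$ is $L_Q$-Lipschitz for all $x$,*
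$$|V^{\pi_f}(\rho)-V^\pi(\rho)|\le\frac1{1-\gamma}\left(\frac{L_Qd\Lambda}{4K}+2\sqrt{\frac{L_Qr_{\max}\Lambda\varepsilon}{(1-\gamma)K}}\right).$$

The drift depends on the MDP only through $\pi$. The corollary therefore controls an objective and any number of constraints simultaneously, including when the constraints force the optimal policy to randomize.

**Remark (Comparison with standard drifts).** Let $\mu=\frac12(\delta_{Re_1}+\delta_{-Re_1})$. The reverse heat flow has drift $\Lambda\nabla\log(\mu*\mathcal N_s)$, whose Jacobian at the origin has eigenvalue $\Lambda(R^2/s^2-1/s)$. A budget $K$ forces it to stop at $s\asymp R\sqrt{\Lambda/K}$, with squared error of order $K^{-1/2}$. The dissipative drifts of [21] have terminal variance $O(1/K)$, so as $K\to\infty$ they can approach only deterministic policies.

### 3.2 Lower bounds and the exact constant

The following elementary bound makes the constant in the lower bound of [21] explicit for a single target action.

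**Proposition 3.3 (Variance floor).** *For every $f\in\mathcal F_K$ and every $x$,*
$$\operatorname{Var}\big(\pi_f(\cdot|x)\big)\ge\frac{d\kappa}{2K}(1-e^{-2KT})+e^{-2KT}\operatorname{Var}(\mu_0).$$

Since $W_2^2(\nu,\delta_z)\ge\operatorname{Var}(\nu)$, in the isotropic case and under (2.3) we obtain
$$\Big|\sup_{\pi\in\Pi_R}\ \inf_{f\in\mathcal F_K}\ \sup_xW_2^2\big(\pi_f(\cdot|x),\pi(\cdot|x)\big)-\frac{d\Lambda}{2K}\Big|\le\frac{\varepsilon\Lambda}K.$$
Every deterministic policy in $\Pi_R$ attains this value within the stated error. The proposition also shows that, for nondegenerate $\mu_0$, even deterministic targets need $KT\gtrsim\log K$ to achieve error $O(1/K)$.

We next identify which targets are strictly easier. Call a probability measure *rectifiable* if it is a countable sum $\mu=\sum_j\mu_j$, where $\mu_j\ge0$ is absolutely continuous with respect to surface measure on an embedded $C^1$ submanifold $M_j$ of dimension $k_j\in\{0,\dots,d\}$. Set
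$$\operatorname{codim}(\mu):=\sum_j(d-k_j)\,\mu_j(\mathbb R^d).$$

**Theorem 3.4 (Codimension formula).** *Fix $T$, $\mu_0$, a state $x$ and isotropic volatility. For every rectifiable $\mu$ with finite fourth moment,*
$$\lim_{K\to\infty}K\inf_{f\in\mathcal F_K}W_2^2\big(\pi_f(\cdot|x),\mu\big)=\frac\Lambda2\operatorname{codim}(\mu).$$

The proof is in Appendix A.5. The manifolds may intersect, and the densities need no regularity. Every discrete target has the same constant $d\Lambda/2$, and every absolutely continuous target has error $o(1/K)$.

## 4 The role of the horizon and the initialization

One may try to enlarge the policy class by running the diffusion longer, or by choosing a state-dependent initial law adapted to the target. The next theorem shows that neither helps.

**Theorem 4.1 (Independence of horizon and initialization).** *Assume isotropic volatility and (2.3). Suppose $\pi\in\Pi_R$ is generated by (2.2) with a $K$-Lipschitz drift over some horizon $T'\ge T$, from an arbitrary initial kernel $\mu_0'(\cdot|x)$. Then there is $f\in\mathcal F_K$, with horizon $T$ and initial law $\mu_0$, such that*
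$$\sup_x\mathrm{TV}\big(\pi_f(\cdot|x),\pi(\cdot|x)\big)\le\varepsilon.$$
*In particular, $|V^{\pi_f}(\rho)-V^\pi(\rho)|\le2r_{\max}\varepsilon/(1-\gamma)^2$ for every MDP with bounded measurable reward.*

The proof is in Appendix B. We load the law of the given process, taken shortly before its end, at a very large scale. We then replay its remaining dynamics while shrinking the scale. At a large scale the replay is slow and uses little of the budget, and the unused part pays for the shrinking.

**Remark (Stationary laws).** Take $\mu_0'=\pi$ to be invariant for a $K$-Lipschitz drift, reversible or not. That diffusion may have an exponentially long mixing time. Theorem 4.1 reaches its invariant law to accuracy $\delta$ in time $O(K^{-1}\log(D/\delta))$, with the same noise and the same Lipschitz constant.

## 5 Entropy-regularized policies

Regularized objectives require approximation in relative entropy. Let $\Pi_{R,L}$ consist of the policies in $\Pi_R$ with densities $e^{-U(a,x)}$, where $U$ is measurable, $C^2$ in $a$, and $\|\nabla_a^2U\|_{\rm op}\le L$. Define
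$$\chi:=\frac{\Lambda L}{2K},\qquad \psi(u):=(u-1-\log u)\mathbf 1_{\{u\ge1\}}.$$

**Theorem 5.1 (Gaussians are the hardest log-smooth targets).** *Assume isotropic volatility and (2.3) with $D$ replaced by $D+\chi$. For every $\pi\in\Pi_{R,L}$ there is $f\in\mathcal F_K$ such that*
$$\sup_x\mathrm{KL}\big(\pi_f(\cdot|x)\,\|\,\pi(\cdot|x)\big)\le\frac d2\psi(\chi)+\varepsilon.$$
*Conversely, for every $f\in\mathcal F_K$ and every $x$,*
$$\mathrm{KL}\big(\pi_f(\cdot|x)\,\|\,\mathcal N_{1/L}\big)\ge\frac d2\psi(\chi)-\varepsilon.$$

The Gaussian belongs to $\Pi_{R,L}$ once $R^4\ge d(d+2)/L^2$. In that case $\frac d2\psi(\chi)$ is the minimax value, up to $\varepsilon$.

The proof is in Appendix C. It replays the Langevin dynamics of the target, started near equilibrium, with the force multiplied by a factor $\beta_t\le1$. During the replay, a scale variable $p$ must increase from nearly $0$ to $\chi$. The entropy cost per unit of $p$ is at most
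$$\frac d2\,\frac{(1-\sqrt\beta)^2}{1-\beta p}.$$
For $p<1$, the choice $\beta=1$ costs nothing. For $p>1$, the best choice is $\beta=p^{-2}$, which costs $\frac d2(1-1/p)$. The integral of this cost is exactly the Gaussian lower bound.

Now fix a temperature $\alpha>0$ and a reference law $\pi_{\rm ref}$, and set
$$V^\pi_\alpha(\rho)=\mathbb E^\pi_\rho\sum_{h\ge0}\gamma^h\big[r(x_h,a_h)-\alpha\,\mathrm{KL}(\pi(\cdot|x_h)\|\pi_{\rm ref})\big].$$
The optimal policy is $\pi^\star_\alpha(da|x)\propto e^{Q_\alpha^\star(x,a)/\alpha}\pi_{\rm ref}(da)$, where $Q_\alpha^\star$ is the optimal soft $Q$-function.

**Corollary 5.2 (Critical budget).** *Under the assumptions of Theorem 5.1, if $\pi_\alpha^\star\in\Pi_{R,L}$, then*
$$V_\alpha^\star(\rho)-\sup_{f\in\mathcal F_K}V_\alpha^{\pi_f}(\rho)\le\frac\alpha{1-\gamma}\Big(\frac d2\,\psi\Big(\frac{\Lambda L}{2K}\Big)+\varepsilon\Big).$$
*If $\pi^\star_\alpha(\cdot|x)$ is Gaussian with covariance $L^{-1}I_d$ for all $x$, the reverse inequality holds with $-\varepsilon$ in place of $\varepsilon$.*

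**Remark (Two regimes).** If $\pi_{\rm ref}=\mathcal N_1$ and $\|\nabla_a^2Q^\star_\alpha\|_{\rm op}\le L_Q$, we can take $L=1+L_Q/\alpha$. The critical budget is $K^\star=\Lambda L/2$. For $K\ll K^\star$, the main term is approximately $d\Lambda(L_Q+\alpha)/(4K(1-\gamma))$, which is the $1/K$ rate of [21]. For $K\ge K^\star$, the gap is exponentially small, however many wells $Q^\star_\alpha$ has.

## 6 Conclusion

After a logarithmic burn-in, the Lipschitz budget limits how sharply a diffusion policy can concentrate, and multimodality adds nothing to the worst-case error. Deterministic policies are extremal in Wasserstein distance. Gaussians are extremal in relative entropy among log-smooth targets.

The results have three limitations.

- The internal action makes a large excursion before returning, and we do not know whether the sharp constants can be attained without one. Running the construction only on a final window of length $O(K^{-1}\log(D/\delta))$ keeps its scale polynomial in $D/\delta$, for accuracy $\delta$ and fixed $\Lambda/\kappa$.
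- Our drifts are only measurable in the state and need not be small networks, so the finite-sample bounds of [21] do not apply to them directly.
- Theorems 3.4, 4.1 and 5.1 assume isotropic volatility.

## References

[1] J. Altschuler and S. Chewi. Shifted composition I and II. arXiv:2311.14520 and arXiv:2401.00071.

[2] M. Arnaudon, A. Thalmaier and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*, 2006.

[3] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim and A. Zhang. Sampling is as easy as learning the score. *ICLR*, 2023.

[4] C. Chi et al. Diffusion policy: visuomotor policy learning via action diffusion. *Int. J. Robotics Research*, 2025.

[5] G. Crooks. Entropy production fluctuation theorem and the nonequilibrium work relation for free energy differences. *Phys. Rev. E*, 1999.

[6] W. Guo, M. Tao and Y. Chen. Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling. *ICLR*, 2025.

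[7] T. Haarnoja, A. Zhou, P. Abbeel and S. Levine. Soft actor-critic. *ICML*, 2018.

[8] M. Iske and C.-B. Schönlieb. Expressivity of bi-Lipschitz normalizing flows: a score-based diffusion perspective. arXiv:2605.06172.

[9] I. Karatzas and S. Shreve. *Brownian Motion and Stochastic Calculus*. Springer, 1991.

[10] T. Karras, M. Aittala, T. Aila and S. Laine. Elucidating the design space of diffusion-based generative models. *NeurIPS*, 2022.

[11] F. Koehler, V. Mehta and A. Risteski. Representational aspects of depth and conditioning in normalizing flows. *ICML*, 2021.

[12] W. Lee and W. Luo. Wasserstein bounds for ambient and latent smoothing on data manifolds. arXiv:2609.33629.

[13] G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.

[14] M. Psenka, A. Escontrela, P. Abbeel and Y. Ma. Learning a diffusion model policy from rewards via Q-score matching. *ICML*, 2024.

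[15] A. Salmona, V. De Bortoli, J. Delon and A. Desolneux. Can push-forward generative models fit multimodal distributions? *NeurIPS*, 2022.

[16] A. Stéphanovitch. Lipschitz regularity in flow matching and diffusion models: sharp sampling rates and functional inequalities. arXiv:2604.06065.

[17] P. Tsimpos, Z. Ren, J. Zech and Y. Marzouk. Optimal scheduling of dynamic transport. *COLT*, 2025.

[18] B. Tzen and M. Raginsky. Theoretical guarantees for sampling and inference in generative models with latent diffusions. *COLT*, 2019.

[19] F. Vargas, S. Padhy, D. Blessing and N. Nüsken. Transport meets variational inference: controlled Monte Carlo diffusions. *ICLR*, 2024.

[20] C. Villani. *Topics in Optimal Transportation*. AMS, 2003.

[21] V. Vu, R. Xu, J. Zhang and Y. Zhang. Expressivity and statistical trade-offs in diffusion policy learning. arXiv:2607.07967.

[22] F.-Y. Wang. Integration by parts formula and shift Harnack inequality for stochastic equations. *Ann. Probab.*, 2014.

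[23] Z. Zhu, R. Gao and S. Li. Global convergence of Wasserstein policy gradient for entropy-regularized reinforcement learning. arXiv:2605.26078.

## Appendix A. Proofs for Section 3

**Normalization.** The process $X_t=\sqrt{K/\Lambda}\,\bar a^x_{t/K}$ solves an equation of the form (2.2) on $[0,H]$, where $H=KT$. Its drift is $1$-Lipschitz, and its volatility satisfies $\theta I_d\preceq\sigma\sigma^\top\preceq I_d$ with $\theta=\kappa/\Lambda$. Unless $K$ appears explicitly, we work in these units, rescale $R$ and $\mu_0$ accordingly, and write $W$ for the Brownian motion. Set
$$S=H/10,\qquad N=e^{\theta S/180}.$$
Then $D=2+d+m_2(\mu_0)+R^2$, condition (2.3) reads $N\ge D^{100}$, and $\varepsilon=N^{-1/4}$.

### A.1 Routing without noise

A *unit flow of duration $\ell$* is the time-$\ell$ map of an equation $\dot y=b(t,y)$, where $b$ is piecewise continuous in $t$ and $1$-Lipschitz in $y$.

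**Lemma A.1 (Monotone exchange).** *Let $\varphi:\mathbb R^d\to\mathbb R$ be convex, $\ell>0$ and $\eta=e^{-\ell}$. Every point is uniquely of the form $\xi+\eta s$ with $s\in\partial\varphi(\xi)$, and*
$$\xi+\eta s\longmapsto s+\eta\xi$$
*is a unit flow of duration $\ell$.*

*Proof.* Given $t$ and $y$, minimize the strongly convex function $\frac12e^{-t}\|\xi\|^2+e^{t-\ell}\varphi(\xi)-\langle y,\xi\rangle$. This gives a unique representation $y=e^{-t}\xi+e^{t-\ell}s$ with $s\in\partial\varphi(\xi)$. Define $b(t,y)=-e^{-t}\xi+e^{t-\ell}s$. Monotonicity of $\partial\varphi$ gives
$$\|b(t,y)-b(t,y')\|^2=\|y-y'\|^2-4\eta\langle\xi-\xi',s-s'\rangle\le\|y-y'\|^2.$$
The curves $t\mapsto e^{-t}\xi+e^{t-\ell}s$ are integral curves of $b$ and pass through every $(t,y)$. Since $b$ is continuous along them and Lipschitz in $y$, it is jointly continuous. ∎

**Lemma A.2 (Routing).** *Let $N\ge\max(d,128)$, $\theta\in(0,1]$ and $S=180\theta^{-1}\log N$. Suppose $\mathbb E\|Y\|^2\le N^2$ and*
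$$\mathbb P(Y\in Q)\le(3h^\theta)^d\quad\text{for every axis-parallel cube $Q$ of side $h>0$.}\tag{A.1}$$
*For every law $\nu$ with fourth moment at most $N^4$, there is a unit flow $\Phi$ of duration $S$ such that $W_2(\operatorname{Law}\Phi(Y),\nu)<1/N$.*

*Proof.* Put $h=N^{-33/\theta}$ and $\eta=e^{-S/2}$, so that $\eta\le h^2N^{-24}$.

**Step 1: discretize the target.** Move the mass of $\nu$ outside the ball of radius $N^4$ to the origin, and project onto an $N^{-2}$-net of that ball. Each operation costs at most $N^{-2}$ in $W_2$. We obtain a law $\bar\nu$ on $J\le(3N^6)^d$ points of the ball, with $W_2(\bar\nu,\nu)\le2N^{-2}$.

**Step 2: round the source.** Let $\{y_i\}$ be a translate of $h\mathbb Z^d$, and let $i(y)$ index a grid point nearest to $y$. Call $y$ *good* if $\|y\|\le N^8$ and $y$ is at distance greater than $hN^{-14}$ from the boundary of its cell. Averaging over translates and using Markov's inequality, we can choose the grid so that
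$$\mathbb P(Y\text{ is not good})\le2dN^{-14}+N^{-14}\le3N^{-13}.$$

Let $\Phi_1$ be the flow of Lemma A.1 with duration $S/2$ and
$$\varphi_1(\xi)=\max_i\big(\langle y_i,\xi\rangle-\|y_i\|^2/2\big).$$
The set $\partial\varphi_1(\xi)$ is the convex hull of the grid points nearest to $\xi$. Hence $\|\Phi_1(y)-y\|=(1-\eta)\|s-\xi\|\le1$ for all $y$. If $y$ is good and $i=i(y)$, then $\xi=y-\eta y_i$ lies in the same open cell as $y$. Thus $\Phi_1(y)=y_i+\eta\xi$, and
$$\|\Phi_1(y)-y_i\|\le2\eta N^8.\tag{A.2}$$

**Step 3: assign destinations.** Let $w_i=\mathbb P(i(Y)=i)$. By [20, Theorem 2.12], a quadratic-cost optimal coupling of two laws with finite second moments is concentrated on the subdifferential of a convex function. Let $\varphi$ be such a function for $\sum_iw_i\delta_{y_i}$ and $\bar\nu$.

For each $i$ with $w_i>0$, draw $z_i$ independently from the conditional law of this coupling given $y_i$. Then $z_i\in\partial\varphi(y_i)$, and $\hat\nu=\sum_iw_i\delta_{z_i}$ has mean $\bar\nu$. Cauchy–Schwarz and (A.1) give
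$$\mathbb E\sum_z|\hat\nu(z)-\bar\nu(z)|\le\Big(J\sum_iw_i^2\Big)^{1/2}\le(9N^{-27})^{d/2}\le N^{-13}.$$
Fix a realization satisfying this bound. Then $W_2^2(\hat\nu,\bar\nu)\le2N^{-5}$.

**Step 4: realize the assignment.** Let $I=\{i:w_i>0,\ \|y_i\|\le2N^8\}$ and $\zeta=N^{-10}$. For $i\in I$, put $s_i=z_i+\zeta y_i$, so that $\|s_i\|\le2N^4$. Define
$$l_i(\xi)=\varphi(y_i)+\tfrac\zeta2\|y_i\|^2+\langle s_i,\xi-y_i\rangle,\qquad \varphi_2=\max_{i\in I}l_i.$$
Strong convexity of $\varphi+\frac\zeta2\|\cdot\|^2$ gives $l_i(y_i)-l_j(y_i)\ge\zeta h^2/2$ for $j\ne i$. Therefore $\partial\varphi_2(\xi)=\{s_i\}$ whenever $\|\xi-y_i\|<h^2N^{-14}/8$.

Let $\Phi_2$ be the flow of Lemma A.1 for $\varphi_2$ with duration $S/2$, and set $\Phi=\Phi_2\circ\Phi_1$. Almost surely, a good $Y$ has $i=i(Y)\in I$. By (A.2), the point $\xi=\Phi_1(Y)-\eta s_i$ is within $4h^2N^{-16}$ of $y_i$. Hence $\Phi(Y)=s_i+\eta\xi$ and $\|\Phi(Y)-z_i\|\le3N^{-2}$.

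For arbitrary $y$ we have $\Phi_2(y)=(1-\eta^2)s+\eta y$ with $\|s\|\le2N^4$. So $\|\Phi(Y)-z_{i(Y)}\|\le3N^4+\eta(\|Y\|+1)$ in all cases, and
$$\|\Phi(Y)-z_{i(Y)}\|_{L^2}\le3N^{-2}+3N^4\sqrt{3N^{-13}}+\eta(N+1)\le4N^{-2}.$$
Since $z_{i(Y)}\sim\hat\nu$, the total $W_2$ error is at most $7N^{-2}<1/N$. ∎

### A.2 Loading a law at large scale

The noise itself supplies condition (A.1), by a classical Gaussian barrier argument.

**Lemma A.3 (Small cubes).** *Let $Y_t=Y_0+\int_0^te^{-s}\sigma_s\,dW_s$, where $\sigma_s$ is progressively measurable and $\theta I_d\preceq\sigma_s\sigma_s^\top\preceq I_d$. Then $Y_\ell$ satisfies (A.1) for every $\ell\ge1$.*

*Proof.* Translate so that the cube is centered at $0$. Set
$$v_t=h^2+\int_t^\ell e^{-2s}ds,\qquad u(t,y)=v_t^{-\theta d/2}e^{-\|y\|^2/(2v_t)}.$$
By Itô's formula, the drift of $u(t,Y_t)$ is
$$e^{-2t}u(t,Y_t)\left[\frac{\theta d-\operatorname{tr}\sigma_t\sigma_t^\top}{2v_t}+\frac{\|\sigma_t^\top Y_t\|^2-\|Y_t\|^2}{2v_t^2}\right]\le0.$$
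So $u(t,Y_t)$ is a bounded supermartingale. Since $v_0\ge1/4$, we get $\mathbb Ee^{-\|Y_\ell\|^2/(2h^2)}\le(2h)^{\theta d}$. The integrand is at least $e^{-d/8}$ on the cube, and $2e^{1/8}<3$. ∎

**Proposition A.4 (Loading).** *Assume (2.3). Let $t_0\in[3S,H]$, and let $(\nu_x)$ be a kernel with fourth moments at most $N^4$. There is a measurable $1$-Lipschitz drift on $[0,t_0]$ such that, for every $x$,*
$$W_2\big(\operatorname{Law}(e^{-2S}X_{t_0}),\nu_x\big)\le2/N.$$

*Proof.* Use the drift $-a$ until time $t_0-3S$. The second moment stays below $m_2(\mu_0)+d/2$. Next use the drift $+a$ for time $2S$, and put $Y=e^{-2S}X_{t_0-S}$. By variation of constants, $Y$ has the form in Lemma A.3, and $\mathbb E\|Y\|^2\le m_2(\mu_0)+d\le N^2$.

Let $\Phi$ be given by Lemma A.2 for $Y$ and $\nu_x$, and let $b$ be its vector field. On the last interval of length $S$, with the clock reset to $0$, use the drift $e^{2S}b(t,e^{-2S}a)$. This drift is $1$-Lipschitz. The process $e^{-2S}X$ has drift $b$ and covariance rate at most $e^{-4S}I_d$. Its difference $\Delta_t$ from the ODE solution started at $Y$ satisfies
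$$\tfrac{d}{dt}\mathbb E\|\Delta_t\|^2\le2\mathbb E\|\Delta_t\|^2+de^{-4S}.$$
Hence $\mathbb E\|\Delta_S\|^2\le de^{-2S}/2\le N^{-2}$, which proves the bound.

It remains to choose $b$ measurably in $x$. Each unit flow is Lipschitz, so the pairs of laws $(\mu,\nu)$ with $W_2(\Phi_\#\mu,\nu)<1/N$ form an open set in the product of two Wasserstein spaces. By separability, countably many flows serve all pairs covered by Lemma A.2. The pair $(\operatorname{Law}(Y),\nu_x)$ is measurable in $x$, and we take the first flow that serves it. ∎

### A.3 Proofs of Theorem 3.1, Corollary 3.2 and Proposition 3.3

*Proof of Theorem 3.1.* Apply Proposition A.4 with $\nu_x=\pi(\cdot|x)$ and $t_0=8S$. Use the drift $-a$ for the remaining time $2S$. Then $X_H=A+M$, where
$$A=e^{-2S}X_{8S},\qquad M=\int_{8S}^He^{-(H-t)}\sigma_t\,dW_t.$$
We have $W_2^2(\operatorname{Law}(A),\nu_x)\le4N^{-2}\le\varepsilon$, $\mathbb E[M\mid A]=0$ and $\mathbb E\|M\|^2\le d/2$. In the isotropic case, $M$ is Gaussian and independent of $A$.

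Couple $Z\sim\nu_x$ optimally with $A$, using independent auxiliary randomness. Then $\mathbb E[M\mid A,Z]=0$, so
$$\mathbb E\|X_H-Z\|^2=\mathbb E\|A-Z\|^2+\mathbb E\|M\|^2\le\varepsilon+d/2.$$
Undoing the normalization proves the theorem. ∎

*Proof of Corollary 3.2.* Taylor's formula and $\mathbb E[M\mid A]=0$ give
$$|\mathbb EQ^\pi(x,A+M)-\mathbb EQ^\pi(x,A)|\le L_Qd\Lambda/(4K).$$
A gradient step of size $1/L_Q$ changes $Q^\pi$ by at least $\|\nabla_aQ^\pi\|^2/(2L_Q)$. Since $|Q^\pi|\le r_{\max}/(1-\gamma)$, it follows that $\|\nabla_aQ^\pi\|^2\le4L_Qr_{\max}/(1-\gamma)$. Use this Lipschitz bound to replace $\operatorname{Law}(A)$ by $\pi(\cdot|x)$, and apply (2.1). ∎

*Proof of Proposition 3.3.* Let $m_t=\mathbb E\bar a_t^x$ and $v(t)=\mathbb E\|\bar a_t^x-m_t\|^2$. For almost every $t$,
$$v'(t)=2\mathbb E\langle\bar a^x_t-m_t,\ f(t,\bar a^x_t,x)-f(t,m_t,x)\rangle+\mathbb E\operatorname{tr}\sigma\sigma^\top\ge-2Kv(t)+d\kappa.$$
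Integrating gives the claim. ∎

### A.4 Two consequences of Girsanov's theorem

**Lemma A.5 (cf. [1, 2, 22]).** *Consider $dZ_t=g(t,Z_t)dt+dW_t$, where $g$ is $\lambda$-Lipschitz in space.*

*(a) If $\lambda t\le1$, two solutions with marginal laws $\nu_t,\nu'_t$ satisfy $\mathrm{KL}(\nu_t\|\nu_t')\le2W_2^2(\nu_0,\nu_0')/t$.*

*(b) If $\lambda=1$ and $Z_0$ is deterministic, then $\operatorname{Cov}(Z_t)\succeq\frac12(1-e^{-2t})I_d$.*

*Proof.* Let $\Delta$ be a deterministic $C^1$ path. Then $Z+\Delta$ solves the same equation, driven by $W+\int w\,ds$, where $w=\Delta'+g(s,Z)-g(s,Z+\Delta)$. We have
$$\int_0^t\|w\|^2ds\le\mathcal J:=\int_0^t(\|\Delta'\|+\lambda\|\Delta\|)^2ds.$$
The new driver is a Brownian motion under the measure $\mathbb Q$ with density $\mathcal E=\exp(-\int w\,dW-\frac12\int\|w\|^2ds)$. Moreover $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\mathcal J/2$ and $\operatorname{Var}\mathcal E\le e^{\mathcal J}-1$.

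For (a), start $Z$ at $a$ and take $\Delta_s=(1-s/t)(a'-a)$. Under $\mathbb Q$, the endpoint $Z_t$ has the law of the solution started at $a'$, and $\mathcal J\le4\|a-a'\|^2/t$. Data processing and joint convexity of relative entropy give the claim.

For (b), let $e$ be a unit vector and $\Delta_s=\delta e\sinh s/\sinh t$. Then $\mathcal J=2\delta^2/(1-e^{-2t})$. The law of $Z_t+\delta e$ under $\mathbb Q$ is that of $Z_t$ under $\mathbb P$, so $\operatorname{Cov}(\mathcal E,\langle e,Z_t\rangle)=-\delta$. Thus $\operatorname{Var}\langle e,Z_t\rangle\ge\delta^2/(e^{\mathcal J}-1)$. Let $\delta\to0$. ∎

### A.5 Proof of Theorem 3.4

We use the original units in this subsection.

**Step 1: upper bound.** By the isotropic part of Theorem 3.1, it suffices to prove
$$\limsup_{s\to0}\ s^{-1}W_2^2(\mu*\mathcal N_s,\mu)\le\operatorname{codim}(\mu).\tag{A.3}$$
The ratio is at most $d$ for every law. By joint convexity of $W_2^2$ and dominated convergence, we may assume that $\mu$ has a density on a single $k$-dimensional manifold $M$.

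Let $\phi$ be smooth, positive exactly on the open unit ball and zero elsewhere, with $\int\phi^2=1$. Let $Z\sim\mu$ and $\Xi\sim\phi^2$ be independent. Fix $\ell>0$, put $h=\ell\sqrt s$, and let $\mu'$ be the conditional law of $Z$ given $Z+h\Xi$. By convexity,
$$s^{-1}W_2^2(\mu*\mathcal N_s,\mu)\le\mathbb E\big[s^{-1}W_2^2(\mu'*\mathcal N_s,\mu')\big].$$

Almost surely, $Z$ is a Lebesgue point at which the density of $\mu$ is positive. Hence the image of $\mu'$ under $z\mapsto(z-Z)/h$ converges weakly to the law $\nu$ on $T_ZM$ with density proportional to $\phi^2(\Xi-\cdot)$. All these laws are supported in the ball of radius $2$, so the convergence holds in $W_2$. The integrand therefore tends to $\ell^2W_2^2(\nu*\mathcal N_{\ell^{-2}},\nu)$.

The law $\nu$ has finite Fisher information $I$ within $T_ZM$. Fisher information decreases along the heat flow, so the tangential heat flow has $W_2$-speed at most $\sqrt I/2$. Separating normal and tangential components, the limit is at most $\min\{d,\ d-k+I/(4\ell^2)\}$. Dominated convergence, first as $s\to0$ and then as $\ell\to\infty$, proves (A.3).

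**Step 2: a flattening estimate.** Let $E$ be a compact subset of an embedded $k$-dimensional $C^1$ manifold $M$. Along a sequence of scales $n\to\infty$, let $y_n\in\mathbb R^d$ and $b_n\to\infty$. Let $\Xi_n$ be random vectors with bounded fourth moments and $\operatorname{Cov}\Xi_n\succeq vI_d$. We claim that
$$\liminf_n\mathbb E\big[n^2\operatorname{dist}(y_n+\Xi_n/n,E)^2\wedge b_n\big]\ge(d-k)v.\tag{A.4}$$

Pass to a subsequence attaining the lower limit. By tightness and Skorokhod's theorem, we may assume $\Xi_n\to\Xi$ almost surely. Uniform integrability gives $\operatorname{Cov}\Xi\succeq vI_d$. If $n\operatorname{dist}(y_n,E)$ is unbounded, Fatou's lemma makes the limit infinite.

Otherwise, along a further subsequence, there are $e_n\in E$ with $e_n\to e$ and $n(e_n-y_n)\to w$. Because $M$ is $C^1$, every limit point of a sequence $n(e_n'-y_n)$ with $e'_n\in E$ lies in $w+T_eM$. By Fatou's lemma, the limit is at least $\mathbb E\operatorname{dist}(\Xi,w+T_eM)^2\ge(d-k)v$.

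Since the sequences were arbitrary, (A.4) holds uniformly over $y_n$ and over laws of $\Xi_n$ with given moment and covariance bounds.

**Step 3: lower bound.** Put $n=\sqrt{K/\Lambda}$. Take any sequence $K\to\infty$, with drifts and couplings of $\bar a_T$ to $Z\sim\mu$ such that $n^2\mathbb E\|\bar a_T-Z\|^2$ is bounded. Fix $\ell>0$ and set $t_0=T-\ell/K$. Let $y$ be the endpoint of the noiseless equation started from $\bar a_{t_0}$ at time $t_0$, and put $\Xi_n=n(\bar a_T-y)$.

Condition on $\bar a_{t_0}$. Gronwall's inequality bounds the fourth moment of $\Xi_n$ in terms of $d$ and $\ell$. Lemma A.5(b) bounds its covariance below by $vI_d$, where $v=(1-e^{-2\ell})/2$.

Assign each point of $\bigcup_jM_j$ to a manifold of least dimension containing it. By inner regularity, for each $\delta>0$ there are finitely many disjoint compact sets $E_j\subset M_j$ with
$$\sum_j(d-k_j)\mu(E_j)\ge\operatorname{codim}(\mu)-\delta.$$
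The event $G_j=\{\operatorname{dist}(y,E_j)\le n^{-1/2}\}$ is determined by $\bar a_{t_0}$. Since $\|Z-y\|_{L^2}=O(1/n)$,
$$\mathbb P(G_j\triangle\{Z\in E_j\})\le\mathbb P(\|Z-y\|>n^{-1/2})+\mu\big(0<\operatorname{dist}(\cdot,E_j)\le2n^{-1/2}\big)\to0.$$
Choose $b_n\to\infty$ so slowly that these probabilities are $o(1/b_n)$. Applying (A.4) conditionally on $\bar a_{t_0}$,
$$\begin{aligned}n^2\mathbb E\|\bar a_T-Z\|^2&\ge\sum_j\mathbb E\big[\mathbf 1_{G_j}\big(n^2\operatorname{dist}(\bar a_T,E_j)^2\wedge b_n\big)\big]-o(1)\\&\ge v\sum_j(d-k_j)\mu(E_j)-o(1).\end{aligned}$$
Let $\delta\to0$ and $\ell\to\infty$. ∎

## Appendix B. Proofs for Section 4

We use the normalization of Appendix A, now with $\sigma=I_d$ and $\theta=1$.

### B.1 Replaying a diffusion while shrinking it

**Proposition B.1 (Replay).** *Assume (2.3). Let $g(t,a,x)$ be a drift on $[0,\tau]$ that is $\lambda_t$-Lipschitz in $a$, with $\lambda$ continuous. Suppose the solution of*
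$$P_t'=2(1-\lambda_tP_t),\qquad P_0=e^{-4S},$$
*is nondecreasing and satisfies $P_\tau=1$ and $\int_0^\tau dt/P_t\le7S$. Let $(\nu_x)$ be a kernel with fourth moments at most $N^4$.*

*Then there is a $1$-Lipschitz drift on $[0,H]$ whose terminal law, starting from $\mu_0$, is the law of $Z_\tau$, where*
$$dZ_t=g(t,Z_t,x)\,dt+dW_t,\qquad W_2(\operatorname{Law}(Z_0),\nu_x)\le2/N.$$

*Proof.* Apply Proposition A.4 with $t_0=H-\int_0^\tau dt/P_t\ge3S$. Put $u(t)=t_0+\int_0^tds/P_s$, and on $[t_0,H]$ define
$$f(u(t),a,x)=-\tfrac12P_t'\,a+\sqrt{P_t}\,g\big(t,\sqrt{P_t}\,a,x\big).$$
Its Lipschitz constant is at most $P_t'/2+\lambda_tP_t=1$.

Set $Z_t=\sqrt{P_t}\,X_{u(t)}$. Its martingale part has covariance rate $P_tu'(t)I_d=I_d$, and its drift is
$$\frac{P'_t}{2\sqrt{P_t}}X_{u(t)}+\frac1{\sqrt{P_t}}f\big(u(t),X_{u(t)},x\big)=g(t,Z_t,x).$$
Finally, $Z_0=e^{-2S}X_{t_0}$ and $Z_\tau=X_H$. ∎

### B.2 Proof of Theorem 4.1

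**Step 1: the window.** Take the constant profile $\lambda=1-1/N$. Then $1-\lambda P_t=(1-\lambda P_0)e^{-2\lambda t}$, so $P$ increases and reaches $1$ at
$$\tau=\frac1{2\lambda}\log\big(N(1-\lambda P_0)\big).$$
We have $1\le\tau\le\log N\le H$ and $e^\tau\le2\sqrt N$. Also
$$\int_0^\tau\frac{dt}{P_t}=\int_{P_0}^1\frac{dP}{2P(1-\lambda P)}\le2S+\tfrac12\log N\le7S.$$

**Step 2: moments on the window.** Let $Y$ be the diffusion generating $\pi$, restricted to its final window of length $\tau$ and reindexed by $[0,\tau]$. Let $g$ be its drift. Subtract from $Y$ the solution of $\dot z=g(t,z,x)$ with $z_\tau=0$. This preserves the terminal law, the Lipschitz constant and measurability in $x$. We may therefore assume $g(t,0,x)=0$.

Gronwall's inequality, applied backward along each path, gives
$$\sup_t\|Y_t\|\le e^\tau\big(\|Y_\tau\|+2\sup_t\|W_t\|\big).$$
By Doob's inequality and $N\ge D^{100}$,
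$$\sup_t\|Y_t\|_{L^4}\le2\sqrt N\big(R+4\sqrt{d\log N}\big)\le N^{2/3}.$$

**Step 3: comparison.** Apply Proposition B.1 to the drift $\lambda g$ and $\nu_x=\operatorname{Law}(Y_0)$, obtaining $Z$. Let $Y'$ have drift $\lambda g$ and initial law exactly $\nu_x$. Girsanov's theorem holds for drifts of linear growth [9, Corollary 3.5.16], and gives
$$\mathrm{KL}(\operatorname{Law}Y_\tau\|\operatorname{Law}Y'_\tau)\le\frac1{2N^2}\int_0^\tau\mathbb E\|g(t,Y_t,x)\|^2dt\le\tfrac12N^{-2/3}\log N.$$
Lemma A.5(a) at time $1$, followed by data processing, gives
$$\mathrm{KL}(\operatorname{Law}Z_\tau\|\operatorname{Law}Y'_\tau)\le8/N^2.$$
By Pinsker's inequality,
$$\mathrm{TV}(\operatorname{Law}Z_\tau,\pi(\cdot|x))\le\tfrac12N^{-1/3}\sqrt{\log N}+2/N\le N^{-1/4}=\varepsilon.$$
The value bound follows from (2.1). ∎

## Appendix C. Proofs for Section 5

### C.1 Entropy growth under a weakened Langevin drift

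**Lemma C.1.** *Let $\mu=e^{-U}$ be a probability density, with $U\in C^2$ and $\|\nabla^2U\|_{\rm op}\le L$. Let $\beta:[0,\tau]\to(0,1]$ be Lipschitz, and let $\nu_t$ be the law of*
$$dZ_t=-\tfrac12\beta_t\nabla U(Z_t)\,dt+dW_t,$$
*where $m_2(\nu_0)<\infty$. Then*
$$\mathrm{KL}(\nu_\tau\|\mu)\le\mathrm{KL}(\nu_0\|\mu)+\frac{dL}2\int_0^\tau(1-\sqrt{\beta_t})^2dt.$$

*Proof.* We may assume $\mathrm{KL}(\nu_0\|\mu)<\infty$. Let $\mathbb P$ be the path law of $Z$, and put $\tilde\beta=2\sqrt\beta-\beta$. Let $\mathbb Q$ be the path law under which $s\mapsto Z_{\tau-s}$ starts from $\mu$ and has unit noise and drift $-\frac12\tilde\beta_{\tau-s}\nabla U$. The time-$\tau$ marginal of $\mathbb Q$ is $\mu$, so
$$\mathrm{KL}(\nu_\tau\|\mu)\le\mathrm{KL}(\mathbb P\|\mathbb Q).$$

Let $\mathbb W$ be Wiener measure with Lebesgue initial distribution. It is invariant under time reversal. Apply Itô's formula to $\tilde\beta_tU(Z_t)$ in both time directions and add the results. This shows that the Itô integral of $\tilde\beta\nabla U$ along the reversed path equals
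$$-\int\tilde\beta\,\nabla U\cdot dZ-\int\tilde\beta\,\Delta U\,dt.$$
Both drifts have linear growth, so Girsanov's theorem gives
$$\log\frac{d\mathbb P}{d\mathbb W}=\log\nu_0(Z_0)-\frac12\int\beta\nabla U\cdot dZ-\frac18\int\beta^2\|\nabla U\|^2dt,$$
$$\log\frac{d\mathbb Q}{d\mathbb W}=-U(Z_\tau)+\frac12\int\tilde\beta\nabla U\cdot dZ+\frac12\int\tilde\beta\,\Delta U\,dt-\frac18\int\tilde\beta^2\|\nabla U\|^2dt.$$

Subtract, expand $U(Z_\tau)$ by Itô's formula, and substitute the equation for $dZ$. The coefficient of $\|\nabla U\|^2$ is
$$-\tfrac12\beta(1-\sqrt\beta)+\tfrac18(\tilde\beta^2-\beta^2)=0.$$
Since $1-\tilde\beta=(1-\sqrt\beta)^2$, what remains is
$$\log\frac{d\mathbb P}{d\mathbb Q}=\log\frac{\nu_0}{\mu}(Z_0)+\int(1-\sqrt\beta)\nabla U\cdot dW+\frac12\int(1-\sqrt\beta)^2\Delta U\,dt.$$
The stochastic integral is square integrable, and $\Delta U\le dL$. Taking expectations completes the proof. ∎

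### C.2 Proof of Theorem 5.1

In normalized units, $\|\nabla_a^2U\|_{\rm op}\le2\chi$ and $N\ge(D+\chi)^{100}$. For the upper bound, we may replace $\chi$ by $\max(\chi,1)$, since $\psi$ vanishes on $(0,1]$. Then $1\le\chi\le N^{1/100}$. Write $\mu=\pi(\cdot|x)$ and $\omega=1/N$.

**Step 1: the schedule.** Define
$$\beta(p)=\min\Big\{1,\ \frac{1-\omega}p,\ \frac1{p^2}\Big\},\qquad \delta(p)=1-p\beta(p)=\max\Big\{1-p,\ \omega,\ 1-\frac1p\Big\}.$$
The three branches change at $p=1-\omega$ and $p=1/(1-\omega)$. Let $p_t$ solve
$$p_t'=2\chi\,\delta(p_t),\qquad p_0=\chi e^{-4S}\le\tfrac14.$$
Since $\delta\ge\omega$, it reaches $\chi$ at a finite time $\tau$.

Set $\beta_t=\beta(p_t)$ and $g=-\frac12\beta_t\nabla_aU$. This drift is $\lambda_t$-Lipschitz with $\lambda_t=\chi\beta_t$, and $P_t=p_t/\chi$ solves the equation in Proposition B.1. Integrating over the three branches,
$$\int_0^\tau\frac{dt}{P_t}=\int_{p_0}^\chi\frac{dp}{2p\,\delta(p)}\le\frac12\log\frac1{p_0\omega}+2+\frac12\log\frac\chi\omega=2S+\log N+2\le7S.$$
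Proposition B.1 therefore applies with $\nu_x=\mu$. Let $\nu_t$ be the law of the resulting process $Z_t$. We must bound $\mathrm{KL}(\nu_\tau\|\mu)$.

**Step 2: the initial error.** Put $t_*=1/(8\chi)$. On $[0,t_*]$ we have $p_t\le1/2$, so $t_*<\tau$ and $\beta_t=1$. On this interval the dynamics preserve $\mu$. Lemma A.5(a) gives
$$\mathrm{KL}(\nu_{t_*}\|\mu)\le64\chi/N^2.$$

**Step 3: the entropy cost.** Apply Lemma C.1 on $[t_*,\tau]$ with $L=2\chi$, and change variables from $t$ to $p$:
$$\mathrm{KL}(\nu_\tau\|\mu)\le\frac{64\chi}{N^2}+\frac d2\int_{p_0}^\chi\frac{(1-\sqrt{\beta(p)})^2}{\delta(p)}\,dp.$$
The integrand vanishes on the first branch. The second branch has length at most $3\omega$. There $\beta\ge(1-\omega)^2$ and $\delta=\omega$, so the integrand is at most $\omega$. On the third branch it equals $1-1/p$. Hence
$$\mathrm{KL}(\nu_\tau\|\mu)\le\frac d2\int_1^\chi\Big(1-\frac1p\Big)dp+\frac{64\chi+2d}{N^2}\le\frac d2\psi(\chi)+\varepsilon.$$

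**Step 4: the lower bound.** Return to the original units and the original $\chi$. Let $\nu=\pi_f(\cdot|x)$ and $u=L\,m_2(\nu)/d$. By Proposition 3.3, $u\ge\chi(1-e^{-2KT})$. Gaussians maximize entropy for a given second moment, so
$$\mathrm{KL}(\nu\|\mathcal N_{1/L})\ge\tfrac d2(u-1-\log u)\ge\tfrac d2\psi(u).$$
The function $\psi$ is nondecreasing and $1$-Lipschitz. The right side is therefore at least
$$\tfrac d2\psi(\chi)-\tfrac d2\chi e^{-2KT}\ge\tfrac d2\psi(\chi)-\varepsilon.$$
Taking the second moment about another point gives the same bound for every translate of $\mathcal N_{1/L}$. ∎

### C.3 Proof of Corollary 5.2

The soft Bellman operator is a contraction on bounded measurable functions. Its fixed point satisfies $V_\alpha^\star(x)=\alpha\log\int e^{Q_\alpha^\star(x,a)/\alpha}\pi_{\rm ref}(da)$. For every policy $\pi$, it follows that
$$V_\alpha^\star(x)-\int Q_\alpha^\star(x,a)\,\pi(da|x)+\alpha\,\mathrm{KL}(\pi(\cdot|x)\|\pi_{\rm ref})=\alpha\,\mathrm{KL}(\pi(\cdot|x)\|\pi^\star_\alpha(\cdot|x)).$$
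Evaluate at $x_h$, multiply by $\gamma^h$, take expectations and sum. Since $V^\star_\alpha$ is bounded, the value terms telescope, giving
$$V^\star_\alpha(\rho)-V^\pi_\alpha(\rho)=\alpha\,\mathbb E^\pi_\rho\sum_{h\ge0}\gamma^h\,\mathrm{KL}\big(\pi(\cdot|x_h)\|\pi^\star_\alpha(\cdot|x_h)\big).$$
Both bounds in Theorem 5.1 hold at every state, so both assertions follow. ∎
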